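\documentclass[onecolumn,aps]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Sharp Quantum Occam Learning: Approximation Constant One and the $G\log G$ Sample Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An Occam bound for quantum data weighs how well a circuit family approximates a source against the number of copies needed to search that family. The agnostic theorem of Bang, Cho, and Jae finds, for an arbitrary $n$-qubit state $\rho$, a $G$-gate pure state within trace distance $C_0d_G(\rho)+\eps$ from $O([G\log(nG/\eps)+\log(1/\delta)]/\eps^2)$ copies. Here $d_G(\rho)$ is the best $G$-gate error, $C_0$ is a constant, and $\delta$ is the failure probability. We reduce $C_0$ to one and, at the same time, remove the factor $\log(1/\eps)$. For $G\ge n/2$, error $d_G(\rho)+\eps$ takes
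$\Theta([\min\{2^n,G\log 2G\}+\log(1/\delta)]/\eps^2)$
copies, with no hidden logarithms. The same formula holds for all $n$ and $G$ in the realizable problem and for every fixed $C_0>1$. The upper bound turns trace distance into a resolvent condition that can be tested on all candidates at once. The lower bound shows that a continuous gate can carry $\Omega(\log G)$ bits that a learner must recover. An adaptive version keeps the constant one when $G$ is unknown. It follows that $M$ copies support $\Theta(M\eps^2/\log(M\eps^2))$ gates, and that the tomography cost is reached at $G\asymp2^n/n$.
\end{abstract}

\maketitle

\section{Introduction}

A circuit ansatz used in quantum machine learning seldom contains the source exactly. The error of a learned model therefore has two parts, one caused by the limits of the ansatz and one caused by the finite supply of copies. Ideally the first part is just the distance from the source to the ansatz, and the second is as small as quantum mechanics allows.

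For a source prepared by $G$ two-qubit gates, Zhao \emph{et al.}\ determined the copy complexity to be $G/\eps^2$ up to logarithmic factors~\cite{zhao}. Bang, Cho, and Jae treated arbitrary sources~\cite{bang}. Their agnostic quantum Occam theorem gives
\begin{equation}
D(\rho,\psi)\le C_0\,d_G(\rho)+\eps
\quad\text{from}\quad
O\!\left(\frac{G\log(nG/\eps)+\log(1/\delta)}{\eps^2}\right)\text{ copies},
\label{eq:old}
\end{equation}
and their lower bound is of order $[\min\{2^n,G\}+\log(1/\delta)]/\eps^2$. This leaves room in both parts of the error. The tournament behind Eq.~\eqref{eq:old} discards a candidate only when it is about three times as far away as the best one, a loss that more copies do not repair. Also, the ratio between the upper and lower copy bounds grows with $n$, $G$, and $1/\eps$.

Our first main result is an agnostic theorem with $C_0=1$ that needs no $\log(1/\eps)$ factor. Our second is a stronger lower bound, which shows that the factor $\log G$ is necessary even for realizable sources. The two bounds agree up to a universal constant whenever there are enough gates to touch every qubit. If any fixed $C_0>1$ is allowed, they agree for all parameters. Our third result is an oracle inequality, again with leading constant one, for a learner that is not told $G$. Together these results fix, up to a constant factor, the number of gates that a given copy budget supports.

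\section{Circuit classes and their statistical capacity}

The learner holds $M$ copies of an unknown state $\rho$ on $n\ge2$ qubits and may measure them collectively. As in Ref.~\cite{bang}, only copies are counted. Errors are measured by $D(\rho,\sigma)=\frac12\norm{\rho-\sigma}_1$, and a unit vector inside $D$ stands for its projector. Logarithms are natural unless marked. The letters $C,c$ denote positive universal constants that may change from line to line. Throughout, $0<\eps\le1/4$ and $0<\delta\le1/10$.

\subsection{Hypothesis classes and approximation error}

For $G\ge1$, let $\cS_{n,G}$ be the set of vectors $U_G\cdots U_1\ket{0^n}$, where each $U_i$ is an arbitrary unitary on an arbitrary pair of qubits. One-qubit gates are absorbed into these gates or counted among them. For a nonempty set $\cS$ of unit vectors, put
\begin{equation}
d(\rho,\cS)=\inf_{\psi\in\cS}D(\rho,\psi),\qquad d_G(\rho)=d(\rho,\cS_{n,G}).
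\end{equation}
Let $M_{\rm real}(n,G,\eps,\delta)$ be the least number of copies with which every state in $\cS_{n,G}$ can be learned to trace distance $\eps$ with probability at least $1-\delta$. Our bounds are expressed through
\begin{equation}
h(n,G)=\min\{2^n,\,G\log2G\},\qquad
h_\gamma(n,G)=\min\bigl\{2^n,\,G\log\bigl(2G\min\{n,1/\gamma\}\bigr)\bigr\},
\end{equation}
where $0\le\gamma\le1$ and $1/0=\infty$. Note that $h_1=h$, and that $h\le h_\gamma\le2h$ for every $\gamma$ when $G\ge n/2$.

\subsection{Metric entropy at every scale}

The factor $\log(1/\eps)$ in Eq.~\eqref{eq:old} comes from covering the whole class at the final accuracy. We shall instead cover small neighborhoods after magnifying them. Say that $\cS$ has \emph{capacity at most $\kappa$} if, for every linear map $A$ into a Hilbert space and every $0<u\le1$, the set
$\{A\psi:\psi\in\cS,\ \norm{A\psi}\le1\}$
contains a Euclidean $u$-net with at most $(2/u)^\kappa$ points.

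\begin{lemma}[Capacity of circuit states]\label{lem:cap}
The class $\cS_{n,G}$ has capacity at most $CG\log(nG)$. Every set of $n$-qubit vectors has capacity at most $2^{n+2}$.
\end{lemma}

The reason is that the output vector is a polynomial of degree $G$ in the gate entries, and magnification does not change the degree. Appendix~\ref{app:cap} gives the proof. For realizable sources, our results take the following form.

\begin{theorem}[Realizable sample law]\label{thm:real}
For all $n\ge2$ and $G\ge1$, with universal implied constants,
\begin{equation}
M_{\rm real}(n,G,\eps,\delta)=\Theta\!\left(\frac{\min\{2^n,G\log2G\}+\log(1/\delta)}{\eps^2}\right).
\label{eq:real}
\end{equation}
The lower bound holds for learners with arbitrary output states, and for a suitable gate layout that is fixed and known in advance.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:agn} below with $\gamma=1$ and $d_G(\rho)=0$. The lower bound is proved in Appendix~\ref{app:lower}.
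\end{proof}

\section{Agnostic Occam learning with constant one}

For a mixed source, the overlap $\bra\psi\rho\ket\psi$ does not determine $D(\rho,\psi)$. An equal mixture and an equal superposition of $\psi$ and an orthogonal state both have overlap $1/2$, but their distances from $\psi$ are $1/2$ and $1/\sqrt2$. Our learner therefore uses a nonlinear function of $\rho$.

\subsection{Certified refinement of a hypothesis}

For $z>0$ and a unit vector $\psi$, define $g_\psi(z)=\bra\psi(z+\rho)^{-1}\ket\psi$.

\begin{lemma}[Resolvent criterion]\label{lem:res}
We have $D(\rho,\psi)\le z$ if and only if $g_\psi(z)\le1$. In that case, $g_\psi(z)\le1/(1+z-D(\rho,\psi))$.
\end{lemma}

\begin{proof}
The operator $\ket\psi\bra\psi-\rho$ is traceless and has at most one positive eigenvalue. Its largest eigenvalue is therefore $D=D(\rho,\psi)$, so $D\le z$ is equivalent to $\ket\psi\bra\psi\le z+\rho$. For positive definite $A$ and $s>0$, the inequality $s\ket\psi\bra\psi\le A$ is equivalent to $s\bra\psi A^{-1}\ket\psi\le1$. Taking $s=1$ proves the first claim. The second follows from $z+\rho\ge\ket\psi\bra\psi+(z-D)I\ge(1+z-D)\ket\psi\bra\psi$.
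\end{proof}

The criterion is linear in $\ket\psi\bra\psi$, which will let one measurement record serve every candidate. However, the resolvent is badly conditioned at small $z$. We handle this by working relative to a hypothesis already known to be close. Call a pair $(\phi,\lambda)$, with $\phi$ a unit vector and $0<\lambda\le1$, \emph{valid} if $D(\rho,\phi)\le\lambda$.

\begin{lemma}[Refinement]\label{lem:ref}
Let $\{\cS_j\}$ be a finite or countable family of nonempty sets of unit vectors, with capacities at most $\kappa_j\ge1$ and $\sum_je^{-\kappa_j}\le1$. Let $L\ge1$ and $m\ge1$.

(a) There is a procedure that takes a pair $(\phi,\lambda)$, uses at most $m$ copies, and returns $(\phi',\lambda')$ with $\phi'\in\{\phi\}\cup\bigcup_j\cS_j$ and $0<\lambda'\le\lambda$. If the input is valid, then with probability at least $1-e^{-L}$ the output is valid and, for every $j$,
\begin{equation}
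\lambda'\le\max\{d(\rho,\cS_j),\lambda/4\}+C\sqrt{\frac{\kappa_j+L}{m}}.
\label{eq:ref}
\end{equation}

(b) For the single class $\cS_{n,G}$ and an input $\phi\in\cS_{n,G}$, there is such a procedure with $\kappa_j$ in Eq.~\eqref{eq:ref} replaced by $G\log[2G(1+m\lambda^2)]$.
\end{lemma}

Appendix~\ref{app:ref} contains the proof, which runs as follows. A Schur complement with respect to $\phi$ reduces Lemma~\ref{lem:res} to four scalars of size $O(\lambda)$. After division by $\lambda$, they are determined by operators that can be sampled without bias at a cost of $O(\lambda^{-2})$ copies per sample. With $N\asymp m\lambda^2$ samples, the relative error is $O(\sqrt{\kappa_j/N})$ uniformly over nearby candidates. The scale $\lambda$ then cancels from the absolute error.

\subsection{The fixed-complexity theorem}

\begin{theorem}[Sharp agnostic quantum Occam theorem]\label{thm:agn}
Fix $G$ and $0\le\gamma\le1$. There is a learner which, given
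\begin{equation}
M\ge\frac{C}{\eps^2}\left[h_\gamma(n,G)+\log\frac1\delta\right]
\end{equation}
copies of an arbitrary $n$-qubit state $\rho$, outputs $\psi\in\cS_{n,G}$ such that, with probability at least $1-\delta$,
\begin{equation}
D(\rho,\psi)\le(1+\gamma)\,d_G(\rho)+\eps.
\label{eq:agn}
\end{equation}
Moreover, the guarantee $D(\rho,\psi)\le d_G(\rho)+\eps$ is achieved with $O([h_\eps(n,G)+\log(1/\delta)]/\eps^2)$ copies.
\end{theorem}

\begin{proof}
Start from any $\phi$ in the class and $\lambda=1$. Put $T=\lfloor\log_2M\rfloor$. For $i=T,T-1,\ldots,1$, apply Lemma~\ref{lem:ref} to the current pair, with fresh copies and
\begin{equation}
m_i=\lfloor2^{-i}M\rfloor\ge2^{-i-1}M,\qquad L_i=i+\log(1/\delta).
\label{eq:schedule}
\end{equation}
Output the last vector. This uses at most $M$ copies. Since $\sum_ie^{-L_i}\le\delta$, we may assume that all rounds succeed.

Suppose that, for some $d\ge0$ and $\kappa\ge1$, each round obeys
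\begin{equation}
\lambda'\le\max\{d,\lambda/4\}+\frac{\gamma\lambda}4+r_i,\qquad r_i=C\sqrt{\frac{\kappa+L_i}{m_i}}.
\label{eq:step}
\end{equation}
Let $x=\max\{\lambda-(1+\gamma)d,0\}$ be the current excess. From $\lambda\le2d+x$ we get $\max\{d,\lambda/4\}\le d+x/4$ and $\gamma\lambda/4\le\gamma d/2+x/4$. Hence the next excess is at most $x/2+r_i$, and the final excess is at most
\begin{equation}
2^{-T}+\sum_{i=1}^T2^{1-i}r_i
\le\frac2M+C\sum_{i\ge1}2^{-i/2}\sqrt{\frac{\kappa+i+\log(1/\delta)}M}
\le C\sqrt{\frac{\kappa+\log(1/\delta)}M}.
\label{eq:excess}
\end{equation}

It remains to verify Eq.~\eqref{eq:step} with $d=d_G(\rho)$ and $\kappa=O(h_\gamma)$. Lemmas~\ref{lem:cap} and~\ref{lem:ref}(a) give it with $\kappa=O(\min\{2^n,G\log(nG)\})$. If $\gamma>0$, we can use part (b) instead. For $0<\mu\le1$,
\begin{equation}
G\log(1+m\lambda^2)\le G\log\Bigl(1+\frac G{\mu^2}\Bigr)+G\log\Bigl(1+\frac{\mu^2m\lambda^2}G\Bigr)\le G\log\frac{2G}{\mu^2}+\mu^2m\lambda^2 .
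\end{equation}
The last term contributes at most $C\mu\lambda$ to Eq.~\eqref{eq:ref}. Choosing $\mu=c\gamma$ gives Eq.~\eqref{eq:step} with $\kappa=O(G\log(2G/\gamma))$. The better of the two choices has $\kappa=O(h_\gamma)$, which proves Eq.~\eqref{eq:agn}.

For the last assertion, use $\gamma=\eps/2$ and accuracy $\eps/2$, together with $d_G(\rho)\le1$ and $h_{\eps/2}\le2h_\eps$.
\end{proof}

\subsection{Why the remaining logarithm is necessary}

Exact synthesis lets $G$ gates prepare any state on a register of dimension $\Theta(G)$. This is the source of the earlier lower bounds, which are at most linear in $G$. At constant accuracy, the same number of gates can set $\Theta(G\log G)$ independent phases, using almost no workspace.

\begin{lemma}[Compressed phase states]\label{lem:phase}
For every sufficiently large $k$, there is a layout of at most $C2^k/k$ two-qubit gates on $k+1$ qubits with the following property. For each $f:\{0,1\}^k\to\mathbb R$, some choice of the gates maps $\ket{0^{k+1}}$ to a vector $\ket\chi\ket0$ with
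\begin{equation}
\Bigl\lVert\,\ket\chi-2^{-k/2}\sum_xe^{{\rm i}f(x)}\ket x\Bigr\rVert\le\frac1{20}.
\end{equation}
\end{lemma}

The construction, in Appendix~\ref{app:lower}, sends one vector of rotation angles through $\Theta(k)$ Hadamard transforms with geometrically increasing gains. Modulo $2\pi$, each transform reads a different scale of that vector. The lemma yields the lower bound in Theorem~\ref{thm:real}. An agnostic learner must in particular handle $d_G(\rho)=0$, so Theorems~\ref{thm:real} and~\ref{thm:agn} give the following.

\begin{corollary}[Agnostic sample law]\label{cor:agn}
If $G\ge n/2$, the copy complexity of achieving $D(\rho,\psi)\le d_G(\rho)+\eps$ is given by the right-hand side of Eq.~\eqref{eq:real}. The same holds whenever $\min\{n,1/\eps\}\le(2G)^A$, with constants depending only on $A$. For all $n$ and $G$, it holds for the guarantee~\eqref{eq:agn} with $\gamma>0$, with constants depending only on $\gamma$.
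\end{corollary}

\section{Adaptive selection and the supported gate count}

\subsection{A sharp oracle inequality}

Lemma~\ref{lem:ref}(a) treats many classes using the same copies. The learner can therefore search the whole circuit hierarchy without dividing its budget among the levels.

\begin{theorem}[Sharp adaptive quantum Occam theorem]\label{thm:ada}
For any family as in Lemma~\ref{lem:ref}, there is an $M$-copy learner whose output $\psi\in\bigcup_j\cS_j$ satisfies, for every $\rho$ and with probability at least $1-\delta$,
\begin{equation}
D(\rho,\psi)\le\inf_j\left[d(\rho,\cS_j)+C\sqrt{\frac{\kappa_j+\log(1/\delta)}M}\,\right].
\label{eq:general}
\end{equation}
In particular, for any $G_{\max}\le\infty$, a learner with output in $\bigcup_{G\le G_{\max}}\cS_{n,G}$ achieves
\begin{equation}
D(\rho,\psi)\le\inf_{G\le G_{\max}}\left[d_G(\rho)+C\sqrt{\frac{\min\{2^n,G\log(nG)\}+\log(1/\delta)}M}\,\right].
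\label{eq:oracle}
\end{equation}
\end{theorem}

\begin{proof}
Run the schedule~\eqref{eq:schedule} with Lemma~\ref{lem:ref}(a). When all rounds succeed, Eq.~\eqref{eq:step} holds for every $j$ with $\gamma=0$, $d=d(\rho,\cS_j)$, and $\kappa=\kappa_j$. Equation~\eqref{eq:excess} then gives Eq.~\eqref{eq:general}.

For Eq.~\eqref{eq:oracle}, use the classes $\cS_{n,G}$ with $\kappa_G=CG\log(nG)\ge G$. Add their union as one more class, with capacity bound $2^{n+2}$. The weights sum to at most $\sum_{G\ge1}e^{-G}+e^{-16}<1$.
\end{proof}

\subsection{The expressibility law with its logarithm}

Let $G_{\rm supported}$ be the largest $G$ with $M_{\rm real}(n,G,\eps,1/10)\le M$. Inverting Eq.~\eqref{eq:real} gives its order of magnitude.

\begin{corollary}[Supported gate count]\label{cor:law}
If $C\le M\eps^2\le c2^n$, then
\begin{equation}
G_{\rm supported}=\Theta\!\left(\frac{M\eps^2}{\log(M\eps^2)}\right).
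\end{equation}
If $M\eps^2\ge C2^n$, every $G$ is supported.
\end{corollary}

\section{Implications for circuit-based learning}

\subsection{Noisy sources and tomography}

A guarantee with leading constant three says nothing once $d_G(\rho)\ge1/3$. Theorem~\ref{thm:agn} is informative at every noise level, and its error converges to the best error available in the model.

Theorem~\ref{thm:real} also locates the point at which a gate-count promise stops saving copies. The pure-state tomography cost $2^n/\eps^2$ is reached, up to a constant, at $G\asymp2^n/n$. This is a factor $n$ below the gate count needed to prepare a generic state exactly.

\subsection{Relation to previous studies}

Table~\ref{tab:compare} compares our bounds with those of Ref.~\cite{bang}, which formulated the problem studied here. Theorem~\ref{thm:real} also closes the logarithmic gap in the state-learning theorem of Ref.~\cite{zhao}.

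\begin{table}[h]
\centering
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lll}
\hline\hline
Quantity & Ref.~\cite{bang} & This work\\
\hline
Coefficient of $d_G$, fixed or unknown $G$ & $C_0$ & $1$\\
Sufficient $M\eps^2$ & $G\log(nG/\eps)$ & $\min\{2^n,G\log2G\}$\\
Necessary $M\eps^2$ & $\min\{2^n,G\}$ & $\min\{2^n,G\log2G\}$\\
Supported gates before saturation & $\widetilde\Theta(M\eps^2)$ & $\Theta(M\eps^2/\log(M\eps^2))$\\
\hline\hline
\end{tabular}
\caption{Comparison for $G\ge n/2$ at constant confidence. Universal constants are omitted from the copy bounds.}
\label{tab:compare}
\end{table}

General quantum hypothesis selection loses a constant factor in trace distance~\cite{bo}. For mixed hypotheses such a loss is unavoidable in a dimension-free bound, since it already occurs for probability distributions~\cite{bkm}. Equation~\eqref{eq:general} shows that pure hypotheses behave differently. A list of $K\ge2$ pure states has capacity at most $\log_2K$, so $O(\log(K/\delta)/\eps^2)$ copies give constant one. Agnostic tomography in the sense of Ref.~\cite{gikl} also gives additive guarantees, but for fidelity.

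The closest result on the nonlinear loss is due to Liu, Wang, and Yu~\cite{lwy}. They estimate the trace distance between a mixed state and one pure state from $\Theta(1/\eps^2)$ copies, using the eigenvalue identity that begins the proof of Lemma~\ref{lem:res}. Combining their estimator with threshold search~\cite{bo,copw} over an $\eps$-net is a natural route to constant one. That route pays for the size of the net, and so keeps the factor $\log(1/\eps)$.

On the synthesis side, Rosenthal prepares any $k$-qubit state to constant error with $O(2^k/k)$ gates from a finite set, using ancillas~\cite{rosenthal}. A lower bound for all $n$ and $G$ cannot assume a large workspace. On $k+1$ qubits, counting shows that a finite gate set needs $\Omega(2^k/\log k)$ gates for phase states, so the continuous angles in Lemma~\ref{lem:phase} are essential.

\subsection{Origin of the techniques}

The upper bound uses Clifford shadows~\cite{hkp}, controlled swaps~\cite{ekert}, and the textbook formula for free-fermion occupation numbers. Chaining robust mean estimators is the method of Bartl and Mendelson~\cite{bm}. The idea of removing $n$ by first locating the active qubits comes from Ref.~\cite{zhao}. Lemma~\ref{lem:cap} combines Warren's theorem~\cite{warren} with Dudley's random-separation argument~\cite{dudley}; see Ref.~\cite{zk} for related covering bounds. The circuit in Lemma~\ref{lem:phase} uses a tree traversal like unary iteration~\cite{babbush}, and conditionally clean work qubits~\cite{nzs,kg}.

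\section{Summary and discussion}

We have shown that an arbitrary quantum source can be learned to within $\eps$ of its best $G$-gate approximation, with no multiplicative loss and without advance knowledge of $G$. For $G\ge n/2$, this takes the same order of copies as learning a source promised to lie in the class. We have determined that order for all $n$, $G$, $\eps\le1/4$, and $\delta\le1/10$.

One parameter range remains open for constant exactly one. When both $n$ and $1/\eps$ are superpolynomial in $G$, our upper bound contains $G\log\min\{n,1/\eps\}$, while the lower bound contains $G\log2G$. We have also made no attempt to reduce the universal constants, which are large, and the classical search over circuits is not efficient. Finally, the learner measures several copies jointly. It would be useful to know the best leading constant available to single-copy measurements at a comparable cost.

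\appendix

\section{Capacity of circuit-generated states}\label{app:cap}

This appendix proves Lemma~\ref{lem:cap}. A maximal subset with pairwise distances greater than $u$ is a $u$-net, so it suffices to bound the size of such subsets. The range of $A$ has real dimension at most $2^{n+1}$. Comparing volumes gives the bound $(3/u)^{2^{n+1}}\le(2/u)^{2^{n+2}}$, which is the second claim.

For the first claim we use Warren's theorem~\cite{warren}: if $q\ge p$, then $q$ real polynomials of degree at most $G$ in $p$ variables realize at most $(4eGq/p)^p$ sign vectors in $\{\pm1\}^q$.

Fix one of the at most $n^{2G}$ layouts. Regarded as a real vector, $A\psi$ is a polynomial of degree at most $G$ in the $p=32G$ real coordinates of the gates. Let $x_1,\ldots,x_K$ be values of it in the unit ball, at pairwise distances greater than $u$. Put $y=(\log K)/p$ and suppose that $y\ge1$.

For $i\ne j$, the vectors $(x_i,1)$ and $(x_j,1)$ have length at most $\sqrt2$ and span a parallelogram of area at least $u$. Their angle is thus at least $u/2$. A standard Gaussian linear functional gives them opposite signs with probability at least $u/(2\pi)$. Take $q=\lceil4\pi u^{-1}\log K\rceil$ independent functionals. Since $\binom K2e^{-qu/(2\pi)}<1$, some choice of them gives the $K$ points distinct sign vectors in $\{\pm1\}^q$.

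We have $p\le q\le14py/u$, so Warren's theorem yields $e^y\le56eGy/u$. Using $y\le e^{y/2}$, we obtain $y\le2\log(153G/u)$, which also holds if $y<1$. After summing over layouts, the logarithm of the packing number is at most
\begin{equation}
2G\log n+64G\log(153G/u)\le CG\log(nG)\log(2/u).
\end{equation}
This proves the lemma.

\section{From the resolvent criterion to certified refinement}\label{app:ref}

This appendix proves Lemma~\ref{lem:ref}. Fix a valid pair $(\phi,\lambda)$, and let $P=\ket\phi\bra\phi$ and $Q=I-P$. Relative to $\mathbb C\phi\oplus\phi^\perp$, write
\begin{equation}
\rho=\begin{pmatrix}a&b^\dagger\\ b&B\end{pmatrix},\qquad t=1-a=\Tr B.
\end{equation}
We extend $B$ by zero on $\phi$. The operator norm of $\rho-P$ is at most $D(\rho,\phi)$, so $t\le\lambda$ and $\norm b\le\lambda$. Set $\cI=[\lambda/4,\lambda]$ and $k=\lfloor1/\lambda\rfloor$, so that $1/2\le k\lambda\le1$.

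\subsection{Unbiased sampling of nonlinear operators}

A \emph{sampler} consumes a random number $\mathsf m$ of fresh copies. It outputs a discrete classical record $y$ and an $n$-qubit register, whose state given $y$ is denoted by $\sigma_y$. A family of operators $(A_z)_{z\in\cI}$ is \emph{samplable} if there are a sampler and complex weights $W_z(y)$, both specified from $(\phi,\lambda)$ alone, such that
\begin{equation}
\E[W_z\sigma_y]=A_z,\qquad \E|W_z|^2\le C,\qquad
\E|W_z-W_{z'}|^2\le C\frac{|z-z'|^2}{\lambda^2},\qquad
\E e^{c\lambda^2\mathsf m}\le2.
\label{eq:samp}
\end{equation}

The constant families $P$ and $\rho$ are samplable. A bounded number of the following operations preserves the property, with new constants. For an adjoint, conjugate the weight. For a sum or difference, run one of the two samplers at random and multiply its weight by $\pm2$.

For a product, run the two samplers independently, obtaining states $\sigma$ and $\sigma'$. Apply their swap $\mathbb F$ controlled by a qubit in $\ket+$, and discard the second register. Measure Pauli $X$ or $Y$ on the control, each with probability $1/2$, with result $s=\pm1$. Multiply the product of the two weights by $2s$ for $X$ and by $-2{\rm i}s$ for $Y$. Since $X-{\rm i}Y=2\ket1\bra0$, the mean of this extra factor times the output state is $\Tr_2[(\sigma\otimes\sigma')\mathbb F]=\sigma\sigma'$. The moment bounds follow from independence. The cost bound follows from Cauchy--Schwarz after halving $c$.

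Define
\begin{equation}
\Delta_z=\det(I+B/z),\qquad F_z=\Delta_z\,B(z+B)^{-1},\qquad \Gamma=\lambda^{-1}\ket b\bra\phi .
\end{equation}
For $z\in\cI$ we have $1\le\Delta_z\le e^{t/z}\le e^4$.

\begin{lemma}\label{lem:samp}
The families $(t/\lambda)P$, $\Delta_zP$, $F_z$, and $\Gamma$ are samplable.
\end{lemma}

\begin{proof}
\emph{The diagonal block.} Measure $\{P,Q\}$ on a group of $k$ copies. The number $\nu$ of outcomes $Q$ satisfies $\E\nu=kt$ and $\E\nu^2\le kt+(kt)^2\le2$. Outputting $P$ with weight $\nu/(k\lambda)$ samples $(t/\lambda)P$.

For $F_z$, draw $j\ge1$ with probability $2^{-j}$ and measure $j$ such groups, obtaining counts $\nu_1,\ldots,\nu_j$. If all counts are positive, keep one $Q$-copy from each group. These copies are in the state $(B/t)^{\otimes j}$. Test the projector $\Lambda_j$ onto their antisymmetric subspace. If the test passes, output the first register with weight
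\begin{equation}
W_z=j\,2^j(kz)^{-j}\nu_1\cdots\nu_j.
\end{equation}
In all other cases, output $P$ with weight zero.

Let $B=\sum_i\mu_i\ket i\bra i$ be a spectral decomposition. The operator $\Lambda_jB^{\otimes j}$ is diagonal in the Slater determinants, which are indexed by $j$-element sets $S$. The eigenvalue for $S$ is $\prod_{l\in S}\mu_l$, and the one-register marginal of that Slater determinant is $j^{-1}\sum_{i\in S}\ket i\bra i$. Hence
\begin{equation}
\E[W_z\sigma_y]=\sum_{j\ge1}jz^{-j}\Tr_{2,\ldots,j}(\Lambda_jB^{\otimes j})
=\sum_i\frac{\mu_i}z\prod_{l\ne i}\Bigl(1+\frac{\mu_l}z\Bigr)\ket i\bra i=F_z.
\end{equation}
Likewise $\E[W_z/j]=\Delta_z-1$, so outputting $P$ with weight $1+W_z/j$ samples $\Delta_zP$. These identities also hold if $t=0$, when $W_z=0$.

Because $kz\ge1/8$, we have $|W_z|+\lambda|\partial_zW_z|\le5j^216^j\nu_1\cdots\nu_j$ on $\cI$. Given $j$ and positive counts, the test passes with probability $\sum_{|S|=j}\prod_{l\in S}(\mu_l/t)\le1/j!$. Therefore
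\begin{equation}
\E\sup_{z\in\cI}\bigl(|W_z|+\lambda|\partial_zW_z|\bigr)^2\le25\sum_{j\ge1}\frac{j^4\,256^j}{j!}<\infty.
\end{equation}
This gives both moment bounds in Eq.~\eqref{eq:samp}. The cost is $jk\le j/\lambda^2$ with $j$ geometric, which gives the last bound.

\emph{The off-diagonal block.} If $\lambda>1/2$, use $\Gamma=(\rho P-P\rho P)/\lambda$. Now assume $\lambda\le1/2$. Define an isometry into $k$ registers by
\begin{equation}
V\phi=\phi^{\otimes k},\qquad
Vv=k^{-1/2}\sum_{i=1}^k\phi^{\otimes(i-1)}\otimes v\otimes\phi^{\otimes(k-i)}\quad(v\perp\phi).
\end{equation}
To \emph{compress} a state $\sigma$, test $VV^\dagger$ on $k$ fresh copies of it, repeat until the test passes, and apply $V^\dagger$. If $\sigma$ has blocks $a_\sigma,b_\sigma,B_\sigma$, the output is proportional to
\begin{equation}
V^\dagger\sigma^{\otimes k}V=
\begin{pmatrix}a_\sigma^k&\sqrt k\,a_\sigma^{k-1}b_\sigma^\dagger\\[2pt]
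\sqrt k\,a_\sigma^{k-1}b_\sigma&\ a_\sigma^{k-1}B_\sigma+(k-1)a_\sigma^{k-2}b_\sigma b_\sigma^\dagger\end{pmatrix}.
\end{equation}
In terms of $\beta=b_\sigma/a_\sigma$ and $\tau=\Tr B_\sigma/a_\sigma$, compression acts as
\begin{equation}
\beta\mapsto\sqrt k\,\beta,\qquad\tau\mapsto\tau+(k-1)\norm\beta^2.
\end{equation}
Each attempt succeeds with probability at least $a_\sigma^k=(1+\tau)^{-k}\ge e^{-k\tau}$.

Let $\rho_0=\rho$, let $\rho_1$ be its compression, and let $\rho_2$ be the compression of $\rho_1$. Subscripts $0,1,2$ will refer to these states. From $\tau_0\le2\lambda$ and $\norm{\beta_0}\le2\lambda$ we obtain
\begin{equation}
\tau_1\le6\lambda,\qquad\tau_2=\tau_0+(k^2-1)\norm{\beta_0}^2\le5,\qquad\beta_2=kb/a.
\end{equation}
The success probabilities at the two levels are at least $e^{-2}$ and $e^{-6}$. Thus one copy of $\rho_2$ costs at most $e^8k^2$ copies of $\rho$ in expectation. Also $a_2\ge1/6$.

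Measure $\{P,Q\}$ on one copy of $\rho$, and let $\omega\in\{0,1\}$ indicate outcome $P$. Measure it on fresh copies of $\rho_2$ until $P$ occurs, and let $\omega'$ be the number of trials. Then output one more copy of $\rho_2$ with weight $\omega\omega'/(k\lambda)$. The variable $\omega'$ is geometric with mean $1/a_2\le6$, so the weight has bounded second moment. The sampled operator is $A=a\rho_2/(k\lambda a_2)$, and $QA\phi=a\beta_2/(k\lambda)=b/\lambda$. Hence $\Gamma=AP-PAP$.

It remains to check the cost. Each loop restarts independently after a failure. Given any history, the expected number of further copies is therefore at most $C_1/\lambda^2$, for a universal $C_1$. By Markov's inequality, each further stretch of $\lceil2C_1/\lambda^2\rceil$ copies ends the run with conditional probability at least $1/2$. So $\lambda^2\mathsf m$ has a uniform exponential tail, as required.
\end{proof}

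\subsection{Uniform estimation of matrix elements}

We use two standard facts. First, a random Clifford measurement of one copy of $\sigma$ yields a Hermitian matrix $\widetilde\sigma$ with mean $\sigma$, such that $\operatorname{Var}\Tr(O\widetilde\sigma)\le3\Tr O^2$ for Hermitian $O$~\cite{hkp}. Splitting an arbitrary $O$ into Hermitian and anti-Hermitian parts gives
\begin{equation}
\E|\Tr(O\widetilde\sigma)|^2\le4\Tr(O^\dagger O).
\label{eq:shadow}
\end{equation}
Second, suppose that $\E|Y|^2\le s^2$ with $s$ known, and let $\ell\ge1$. From $N$ independent samples, the median of means estimates $\E Y$ within $Cs\sqrt{\ell/N}$, except with probability $e^{-\ell}$~\cite{lm}. Real and imaginary parts are treated separately, and for $\ell>cN$ the estimate zero suffices.

\begin{lemma}\label{lem:chain}
Let $(A_z)$ be samplable, and let $\kappa,L\ge1$. Let $\cV$ be a known subset of the unit ball that contains a $u$-net of size at most $(2/u)^\kappa$ for every $0<u\le1$. Run the sampler $N$ times and make a random Clifford measurement on each output. From these data one can estimate $\bra vA_z\ket{v'}$ within $C\sqrt{(\kappa+L)/N}$, simultaneously for all $z\in\cI$ and $v,v'\in\cV$, except with probability $e^{-L}$.
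\end{lemma}

\begin{proof}
For $\theta=(z,v,v')$, let $Y(\theta)=W_z\bra v\widetilde\sigma\ket{v'}$. Its mean is $\bra vA_z\ket{v'}$. Measure the distance between two triples by $|z_1-z_2|/\lambda+\norm{v_1-v_2}+\norm{v_1'-v_2'}$. Apply Eq.~\eqref{eq:shadow} conditionally on the record $y$, and then use Eq.~\eqref{eq:samp}. This shows that $\theta\mapsto Y(\theta)$ is bounded by $C$ and $C$-Lipschitz in the $L^2$ norm.

For $i\ge0$, choose a net of triples of radius $3\cdot2^{-i}$ and size at most $e^{3\kappa(i+1)}$. Let $\pi_i\theta$ be a nearest net point to $\theta$. With $i_*=\lceil\log_2N\rceil$,
\begin{equation}
Y(\pi_{i_*}\theta)=Y(\pi_0\theta)+\sum_{i=1}^{i_*}\bigl[Y(\pi_i\theta)-Y(\pi_{i-1}\theta)\bigr].
\end{equation}
As $\theta$ varies, at most $e^{6\kappa(i+1)}$ different random variables occur at level $i$. Each has second moment at most $C4^{-i}$. Estimate each mean with $\ell=L+7\kappa(i+1)$. The total failure probability is at most $\sum_ie^{-L-\kappa(i+1)}\le e^{-L}$. Otherwise, the sum of the estimates differs from $\E Y(\theta)$ by at most
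\begin{equation}
\frac CN+C\sum_{i\ge0}2^{-i}\sqrt{\frac{L+7\kappa(i+1)}N}\le C\sqrt{\frac{\kappa+L}N}
\end{equation}
for every $\theta$.
\end{proof}

The measurements in this lemma do not depend on $\cV$, so the same data can be used for many sets.

\subsection{Certificates and the proof of part (a)}

\emph{The test function.} For a unit vector $\psi$, put $\alpha=\langle\phi|\psi\rangle$ and $w=Q\psi$, so that $\norm w=D(\phi,\psi)$. For $z\in\cI$, let $R=(z+B)^{-1}$, and write $x_{bb}=\bra bR\ket b$, $x_{bw}=\bra bR\ket w$, and $x_{ww}=\bra wR\ket w$. Block inversion of $z+\rho$ gives
\begin{equation}
g_\phi(z)=\frac1{z+1-t-x_{bb}},\qquad g_\psi(z)=x_{ww}+g_\phi(z)\,|\alpha-x_{bw}|^2.
\end{equation}
Define
\begin{equation}
\Phi(\psi,z)=\frac{1-g_\psi(z)}{g_\phi(z)}=(z+1-t-x_{bb})(1-x_{ww})-|\alpha-x_{bw}|^2.
\label{eq:Phi}
\end{equation}
Since $z+\rho\ge(\lambda+\rho)/4$, we have $0<g_\phi(z)\le4g_\phi(\lambda)\le4$. Lemma~\ref{lem:res} and $z\le1$ now give
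\begin{align}
\Phi(\psi,z)\ge0&\ \Longrightarrow\ D(\rho,\psi)\le z,\label{eq:sound}\\
D(\rho,\psi)\le z&\ \Longrightarrow\ \Phi(\psi,z)\ge[z-D(\rho,\psi)]/8.\label{eq:complete}
\end{align}

\emph{Its estimation.} Suppose that $\norm w\le2\lambda$, and put $v=w/(2\lambda)$. With $H_z=\lambda R=(\lambda/z)(I-F_z/\Delta_z)$,
\begin{equation}
x_{bb}=\lambda\bra\phi\Gamma^\dagger H_z\Gamma\ket\phi,\qquad
x_{bw}=2\lambda\bra\phi\Gamma^\dagger H_z\ket v,\qquad
x_{ww}=4\lambda\bra vH_z\ket v.
\end{equation}
These three numbers and $t$ are therefore determined by matrix elements, between $\phi$ and $v$, of the seven families
\begin{equation}
(t/\lambda)P,\quad\Delta_zP,\quad F_z,\quad\Gamma^\dagger,\quad\Gamma^\dagger F_z,\quad\Gamma^\dagger\Gamma,\quad\Gamma^\dagger F_z\Gamma.
\label{eq:seven}
\end{equation}
All seven have norm at most $e^4$. They are samplable by Lemma~\ref{lem:samp} and the closure rules.

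Suppose these matrix elements are known within $\xi\le1$, and raise the estimate of $\Delta_z$ to one if it is smaller. Since $\lambda/z\le4$, substitution gives $t,x_{bb},x_{bw},x_{ww}$ within $C\lambda\xi$. Each of these numbers has modulus at most $16$, and $\alpha$ is known exactly. Equation~\eqref{eq:Phi} therefore gives $\Phi$ within $C\lambda\xi$.

\emph{The procedure.} Put $N=\lfloor c_1\lambda^2m\rfloor$ for a small universal $c_1$. If $N<L+1$, then $\lambda\le C\sqrt{L/m}$, and returning the input satisfies Eq.~\eqref{eq:ref}. Otherwise $N\ge c_1\lambda^2m/2$. Run each of the seven samplers $N$ times, with Clifford measurements. If more than $m$ copies are requested, stop and return the input.

We analyze the experiment without this cutoff and count an overrun as a failure. Even with $2N$ runs of each sampler, Eq.~\eqref{eq:samp} and Markov's inequality bound the overrun probability by $2^{14N}e^{-c\lambda^2m}$. For small $c_1$ this is at most $e^{-N}\le e^{-L}/2$.

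For each $j$, apply Lemma~\ref{lem:chain} to the seven families and the set
\begin{equation}
\cV_j=\{\phi\}\cup\{Q\psi/(2\lambda):\psi\in\cS_j,\ \norm{Q\psi}\le2\lambda\},
\end{equation}
with entropy parameter $\kappa_j+1$ and confidence parameter $L+\kappa_j+3$. The total failure probability is at most $7e^{-L-3}\le e^{-L}/2$. Assume from now on that no failure occurs. The errors for class $j$ are then at most $\xi_j=C\sqrt{(\kappa_j+L)/N}$.

Discard the classes with $\xi_j>1$. For them, $\lambda\le C\sqrt{(\kappa_j+L)/m}$, so Eq.~\eqref{eq:ref} follows from $\lambda'\le\lambda$. For each remaining class we have an estimate $\widetilde\Phi_j$ with
\begin{equation}
|\widetilde\Phi_j(\psi,z)-\Phi(\psi,z)|\le\eta_j:=C\sqrt{\frac{\kappa_j+L}m}
\qquad(\psi\in\cS_j,\ \norm{Q\psi}\le2\lambda,\ z\in\cI).
\end{equation}
Accept such a pair $(\psi,z)$ if $\widetilde\Phi_j(\psi,z)\ge\eta_j$. Accept the input pair as well. Return an accepted pair whose second entry is within $m^{-1/2}$ of the infimum over all accepted pairs. By Eq.~\eqref{eq:sound}, the output is valid.

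To prove Eq.~\eqref{eq:ref} for a remaining class, choose $\psi\in\cS_j$ with $D(\rho,\psi)\le d(\rho,\cS_j)+\eta_j$, and put $z=\max\{d(\rho,\cS_j),\lambda/4\}+17\eta_j$. If $z\ge\lambda$, then $\lambda'\le z$ and we are done. Otherwise $z\in\cI$ and $\norm{Q\psi}\le D(\phi,\rho)+D(\rho,\psi)\le2\lambda$. Equation~\eqref{eq:complete} gives $\Phi(\psi,z)\ge2\eta_j$, so $(\psi,z)$ is accepted. Hence $\lambda'\le z+m^{-1/2}$, which proves part (a).

\subsection{Removing the number of qubits: proof of part (b)}

Let $\cV$ be the set above for $\cS_{n,G}$, and assume $\phi\in\cS_{n,G}$. It suffices to estimate the matrix elements of the families~\eqref{eq:seven} on $\cV$ within
\begin{equation}
C\sqrt{\frac{G\log(2GN)+L}N},
\label{eq:junta}
\end{equation}
using $2N$ runs of each sampler and failing with probability at most $e^{-L}/2$. The rest of the procedure is unchanged, and $N\le m\lambda^2$ then gives part (b).

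For a set $J$ of qubits, let $X_J$ be the set of bit strings supported in $J$. A $G$-gate circuit touches at most $2G$ qubits. Each $v\in\cV$ is a combination of two circuit states, so it is supported on some $X_J$ with $|J|\le4G$.

The family $\{X_J:|J|\le4G\}$ has VC dimension at most $4G$. Indeed, a shattered set of strings lies in one $X_J$, and each of its members has a one in a position where all the others have zero. By Sauer's lemma, the differences $X_J\setminus X_{J'}$ of two such sets cut out at most $(2N+1)^{8G}$ subsets of any $2N$ strings. We use the following sampling theorem~\cite{behw}. If a set family cuts out at most $K$ subsets of any $2N$ points, then, except with probability $e^{-\ell}$, every member missed by $N$ independent draws has probability at most $C(\log K+\ell)/N$. Here $\ell\ge1$.

Measure $N$ outputs of each sampler in the computational basis. Let $J_0$ consist of the qubits touched by a circuit for $\phi$, together with the supports of all observed strings of Hamming weight at most $4G$. Then $|J_0|\le30GN$. Let $\Pi$ project onto the span of $X_{J_0}$.

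If $v\in\cV$ is supported on $X_J$ with $|J|\le4G$, then $v^\perp=v-\Pi v$ is supported on $X_J\setminus X_{J\cap J_0}$. No observed string lies in this set. Apply the sampling theorem to each sampler with $\ell=L+4$. For all $v\in\cV$, it gives
\begin{equation}
\E\bra{v^\perp}\sigma_y\ket{v^\perp}\le\zeta^2:=C\,\frac{G\log(2N)+L}N,
\end{equation}
where the expectation refers to a fresh run. For $\norm{v'}\le1$, Cauchy--Schwarz gives
\begin{equation}
|\bra{v^\perp}A_z\ket{v'}|\le\E\bigl[|W_z|\,\bra{v^\perp}\sigma_y\ket{v^\perp}^{1/2}\bigr]\le C\zeta,
\end{equation}
and the same bound holds with the two vectors exchanged. Thus replacing $v,v'\in\cV$ by $\Pi v,\Pi v'$ changes each matrix element by at most $C\zeta$.

The projector $\Pi$ fixes $\phi$, so it commutes with $Q$. Also, $\Pi\psi$ is unchanged when the qubits of $\psi$ outside $J_0$ are permuted. Hence $\Pi\cS_{n,G}=\Pi\cS'$, where $\cS'$ is the $G$-gate class on $J_0$ and at most $2G$ further fixed qubits. By Lemma~\ref{lem:cap}, $\cS'$ has capacity at most $CG\log(2GN)$. Moreover,
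\begin{equation}
\Pi\cV\subseteq\{\phi\}\cup\{Q\Pi\psi/(2\lambda):\psi\in\cS',\ \norm{Q\Pi\psi}\le2\lambda\}.
\end{equation}
Apply Lemma~\ref{lem:chain} to the set on the right, using the other $N$ runs of each sampler and confidence parameter $L+4$. This gives the accuracy~\eqref{eq:junta}. The total failure probability is at most $14e^{-L-4}\le e^{-L}/2$, which completes the proof.

\section{Phase synthesis and the lower bound}\label{app:lower}

This appendix proves Lemma~\ref{lem:phase} and the lower bound in Theorem~\ref{thm:real}. We use two exact, ancilla-free constructions from Ref.~\cite{barenco}. Any $r$-qubit unitary can be implemented with $2^{O(r)}$ two-qubit gates in a fixed layout. A NOT gate with $r$ controls can be implemented with $O(r^2)$ two-qubit gates.

\subsection{Storing many phase tables in one}

Let $\ell$ be a power of two and put $q=12\ell$. On real vectors indexed by $\{0,1\}^q$, define
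\begin{equation}
A_j=\begin{pmatrix}1&1\\1&-1\end{pmatrix}^{\otimes12j}\otimes I_2^{\otimes(q-12j)},\qquad 0\le j<\ell.
\end{equation}
Each $A_j$ is $64^j$ times an orthogonal matrix. Let $f_0,\ldots,f_{\ell-1}$ be arbitrary real vectors. For $j=0,1,\ldots,\ell-1$ in turn, choose a vector $r_j$ with entries in $[-\pi,\pi]$, and define $\theta_j$, by
\begin{equation}
r_j\equiv f_j-A_j\sum_{i<j}\theta_i\pmod{2\pi},\qquad\theta_j=A_j^{-1}r_j.
\end{equation}
Put $\theta=\sum_j\theta_j$. Then $A_j\theta\equiv f_j+\sum_{i>j}A_j\theta_i$ modulo $2\pi$. In the root-mean-square norm,
\begin{equation}
\Bigl\lVert\sum_{i>j}A_j\theta_i\Bigr\rVert_{\rm rms}\le\pi\sum_{i>j}64^{\,j-i}\le\frac\pi{63}<\frac1{20}.
\label{eq:rms}
\end{equation}
So one table of $2^q$ angles approximately determines all $\ell2^q$ phases.

We next implement the diagonal unitary
\begin{equation}
\ket{j,y}\longmapsto e^{{\rm i}(A_j\theta)(y)}\ket{j,y}
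\label{eq:inner}
\end{equation}
with $O(2^q)$ gates and $3q$ work qubits that start and end in $\ket0$. First compute the bits $u_i=\mathbf 1[i\le12j]$ for $1\le i\le q$. Each is computed by a unitary on $1+\log_2\ell$ qubits, so the total cost is polynomial in $q$. We have
\begin{equation}
(A_j\theta)(y)=\sum_{s\in\{0,1\}^q}\theta(s)\prod_{i=1}^qa_i(s_i),\qquad
a_i(s_i)=\begin{cases}(-1)^{y_is_i},&u_i=1,\\ \mathbf 1[y_i=s_i],&u_i=0.\end{cases}
\end{equation}

Traverse the binary tree of prefixes of $s$ in depth-first order. Reserve a two-qubit register for each depth $1\le i\le q$. On entering the node $s_1\cdots s_i$, add to register $i$, bitwise modulo two, a two-bit code for $\prod_{l\le i}a_l(s_l)\in\{0,\pm1\}$. The prefix is fixed by the position in the circuit, so this value depends only on register $i-1$, $y_i$, and $u_i$. For $i=1$ the preceding product is one. The step thus acts on at most six qubits. Repeat it on leaving the node, which clears the register.

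At the leaf $s$, apply to register $q$ the diagonal two-qubit gate that gives phase $e^{{\rm i}\theta(s)a}$ to the code of $a\in\{0,\pm1\}$. After the traversal, uncompute the bits $u_i$. There are $O(2^q)$ nodes, each costing $O(1)$ gates, and the accumulated phase is that of Eq.~\eqref{eq:inner}.

\subsection{Reducing the workspace to one qubit}

For large $k$, choose a power of two $\ell$ with $k/120<\ell\le k/60$, so that $k/10<q\le k/5$. Split $x\in\{0,1\}^k$ as $(w,j,y)$, where $j$ has $\log_2\ell$ bits and $y$ has $q$ bits. The address $w$ has $k-q-\log_2\ell\ge3q$ bits. Use the additional qubit as a flag.

Apply a Hadamard gate to each of the $k$ data qubits. Then, for every address value $w_0$, do the following.
\begin{enumerate}
\item Apply the NOT gates that send $w$ to $w\oplus w_0$. Flip the flag if the address is now all zero.
\item Run the circuit~\eqref{eq:inner} for the tables $f_j(y)=f(w_0,j,y)$. Control every gate on the flag, and use address qubits as the work qubits.
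\item Undo the first step.
\end{enumerate}

On a basis state with $w\ne w_0$, the flag is zero and the second step does nothing. On one with $w=w_0$, the work qubits start at zero and return to zero, and the required phase is applied. In both cases the third step restores the address and the flag. Since $|e^{{\rm i}s}-e^{{\rm i}s'}|\le|s-s'|$, Eq.~\eqref{eq:rms} bounds the error of the final vector by $1/20$.

Adding a control increases the cost of a two-qubit gate by a constant factor. There are $2^{k-q}/\ell$ addresses, each costing $O(2^q+k^2)=O(2^q)$ gates. The total is $O(2^k/k)$, and the layout does not depend on $f$. This proves Lemma~\ref{lem:phase}.

\subsection{The copy lower bound}

\emph{Confidence.} Take two pure states of the first qubit at trace distance $3\eps$, with all other qubits in $\ket0$. A learner distinguishes them with error at most $\delta$. Helstrom's formula gives
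\begin{equation}
\delta\ge\tfrac12\Bigl(1-\sqrt{1-(1-9\eps^2)^M}\Bigr)\ge\tfrac14(1-9\eps^2)^M.
\end{equation}
Since $\eps\le1/4$ and $\delta\le1/10$, this implies $M\ge c\log(1/\delta)/\eps^2$. It remains to prove $M\ge c\,h(n,G)/\eps^2$. The bound just obtained covers bounded $h(n,G)$, so we may assume that $n$ and $G$ are both large.

\emph{A packing.} Let $k$ be large and $d=2^k$. By Hoeffding's inequality, two independent uniform vectors in $\{\pm d^{-1/2}\}^d$ have overlap greater than $1/10$ in modulus with probability at most $2e^{-d/200}$. A union bound gives $K=\lfloor e^{d/400}\rfloor$ such vectors with all pairwise overlaps at most $1/10$ in modulus. Lemma~\ref{lem:phase} supplies approximations $\chi_1,\ldots,\chi_K$ with $|\langle\chi_i|\chi_j\rangle|\le1/5$ for $i\ne j$.

Put $p=6\eps^2$ and
\begin{equation}
\ket{\psi_i}=\sqrt{1-p}\,\ket0\ket{0^k}+\sqrt p\,\ket1\ket{\chi_i}.
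\end{equation}
To prepare this state, rotate the first qubit and use it to control the circuit for $\chi_i$. This takes at most $C_22^k/k$ gates on $k+2$ qubits, in a layout independent of $i$. The same layout also prepares the two states used for the confidence bound. For $i\ne j$ we have $|\langle\psi_i|\psi_j\rangle|\le1-4p/5$, so $D(\psi_i,\psi_j)^2\ge4p/5>4\eps^2$.

Choose the largest $k$ with $k\le n-2$ and $C_22^k/k\le G$. Either $k=n-2$, or $2^{k+1}>(k+1)G/C_2$. The latter inequality first gives $k+1\ge\log_2(G/C_2)$, and then $2^k\ge cG\log2G$. In both cases $d\ge c\,h(n,G)$, and the states $\psi_i$, padded with zeros, lie in $\cS_{n,G}$.

\emph{Information.} An estimate within distance $\eps$ identifies the index $i$. Let $\Omega=K^{-1}\sum_i(\ket{\psi_i}\bra{\psi_i})^{\otimes M}$, and let $S$ denote von Neumann entropy. Fano's inequality and Holevo's bound give, for large $d$,
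\begin{equation}
S(\Omega)\ge\tfrac9{10}\log K-\log2\ge d/500.
\label{eq:fano}
\end{equation}

Each $\psi_i$ lies in the span of $\ket0\ket{0^k}$ and the $d$ vectors $\ket1\ket x$. The state $\Omega$ is supported on the $M$-fold symmetric power of this span. That space has an orthonormal basis indexed by the occupation numbers $(\nu_x)$ of the vectors $\ket1\ket x$. When $\Omega$ is measured in this basis, $\sum_x\E\nu_x=Mp$, and the Shannon entropy of the outcome is at least $S(\Omega)$.

A nonnegative integer variable with mean $u$ has entropy at most $s(u)=(1+u)\log(1+u)-u\log u$, the entropy of the geometric distribution. Subadditivity of entropy and concavity of $s$ give
\begin{equation}
S(\Omega)\le\sum_xs(\E\nu_x)\le d\,s(Mp/d).
\end{equation}
Together with Eq.~\eqref{eq:fano}, this yields $s(Mp/d)\ge1/500$. Since $s(u)\to0$ as $u\to0$, we conclude that $Mp\ge cd$. Therefore $M\ge c\,h(n,G)/\eps^2$, which completes the proof of Theorem~\ref{thm:real}.

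\end{document}
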